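\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How many regularisers does online learning need?\\
Dimension regimes and anytime optimality in every geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimisation on an arbitrary compact convex set in $\R^d$, with losses that are Lipschitz in an arbitrary norm. The minimax regret $M_T$ can change its rate many times as the horizon $T$ grows. We prove that all such changes are over after $d$ rounds: for $T\ge d$, $M_T$ is within universal constants of $\sqrt{T/d}\,M_d$, and $M_T/\sqrt T$ is within relative error $O((d/T)^{1/6})$ of its limit. We then determine how well Follow-the-Regularised-Leader (FTRL) can track the whole curve. With $m$ fixed regularisers designed for the problem, the worst-case ratio to the minimax regret is $\Theta(\sqrt{\Lambda/\log\Lambda})$, where $\Lambda=e+(\log d)/m$. Thus one regulariser loses a factor $\Theta(\sqrt{\log d/\log\log d})$, and $\Theta(\log d)$ regularisers are necessary and sufficient for anytime optimality. The lower bound holds on a product of $\ell_p$-balls, for arbitrary regularisers, even when the step-size and the choice of regulariser depend on the horizon and on all past losses. This settles a question of Johnson, Mart\'inez-Rubio, Pike-Burke and Rebeschini on the universality of FTRL with fixed regularisation.
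\end{abstract}

\section{Introduction}

In Online Convex Optimisation (OCO) \cite{Zin}, a learner repeatedly picks a point $x_t\in V\subset\R^d$ and then observes a convex loss $\ell_t$. After $T$ rounds it is judged by its regret $R_T=\sum_{t\le T}\ell_t(x_t)-\min_{x\in V}\sum_{t\le T}\ell_t(x)$. In this paper a \emph{game} consists of a compact convex set $V$ with more than one point, together with a norm $\norm\cdot$ in which the losses are $1$-Lipschitz. The set need not be symmetric or related to the norm. We write $M_T$ for the minimax regret at horizon $T$.

The growth of $M_T$ depends on how $T$ compares with $d$. On the unit ball of $\ell_p$ with $p>2$, it is of order $T^{1-1/p}$ for $T\le d$ and of order $d^{1/2-1/p}\sqrt T$ afterwards. Johnson, Mart\'inez-Rubio, Pike-Burke and Rebeschini \cite{JMPR} attain both rates with Follow-the-Regularised-Leader (FTRL) by changing the regulariser once. They also show that no regulariser $\sum_i g(x_i)$, with the same $g$ in all dimensions, attains both. The known universality theorems \cite{SST,GSJ} deal with one rate at a time, so they ask whether FTRL with a fixed regulariser remains universal for general problems whose rate varies with the horizon or dimension \cite[Remark~4.10]{JMPR}. Answering this first requires knowing how the rate of a general game can vary. We therefore ask:

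\medskip
\emph{For how long can the rate of a $d$-dimensional game keep changing, and how many regularisers does FTRL need to keep up with it?}
\medskip

Our first result is that the threshold $T=d$ seen on $\ell_p$-balls is universal. Every game has entered its final $\sqrt T$ regime by round $d$, and the leading constant has converged as soon as $T/d$ is large (Theorem~\ref{thm:threshold}).

\textbf{Our main result} gives the exact trade-off between the number of regularisers and the regret (Theorem~\ref{thm:main} and Table~\ref{tab}). Fixed regularisation is not universal, even if the regulariser is designed for the game and the step-sizes are fully adaptive. However, it never costs more than a factor $O(\sqrt{\log d/\log\log d})$.

\begin{table}[h]
\centering
\caption{The best factor by which FTRL can match $M_T$ at all horizons, in the worst game of dimension at most $d$. Each entry is tight up to universal constants.}
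\label{tab}
\medskip
\begin{tabular}{cccc}\toprule
Regularisers & $1$ & $m$ & $\Theta(\log d)$\\\midrule
Factor & $\sqrt{\log d/\log\log d}$ & $\sqrt{\Lambda/\log\Lambda}$, \ $\Lambda=e+\frac{\log d}{m}$ & $1$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item \emph{The low-dimensional regime always begins by $T=d$} (Theorem~\ref{thm:threshold}). As consequences, martingale type $2$ in dimension $d$ can be tested on martingales of length $d$ (Corollary~\ref{cor:type}), and we can list all possible minimax regret curves up to constants (Corollary~\ref{cor:curves}).
\item In every game, \emph{$m$ convex regularisers achieve the factor in Table~\ref{tab}}, with a predetermined schedule that does not use the horizon (Theorem~\ref{thm:upper}).
\item On the unit ball of an explicit norm, \emph{no $m$ regularisers do better} (Theorem~\ref{thm:lower}). We assume no separability, symmetry, convexity or consistency across dimensions. The step-sizes may be non-monotone and may depend on the data and the horizon.
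\end{itemize}

\subsection{Related works}

\textbf{Dimension regimes.} The two rates on $\ell_p$-balls come from \cite{LD,ST} and are brought together in \cite{JMPR}. Mayo \cite{Mayo} obtains small-loss versions, again with one change of regulariser. The last appendix of \cite{JMPR} extends the impossibility result, for constant step-sizes, to sign- and permutation-invariant regularisers that are unchanged by padding with zeros. These impossibility results tie together the regularisers used in different dimensions. On any single $\ell_p$-ball one regulariser is enough (Remark~\ref{rem:lp}), so they do not decide the question for individual games.

\textbf{Universality.} Building on Pisier \cite{Pis}, Srebro, Sridharan and Tewari \cite{SST} show for symmetric games that mirror descent matches, up to $\log^2T$, any power-law bound on $M_T$ that holds for all $T$. Gatmiry, Schneider and Jegelka \cite{GSJ} give a regulariser whose regret is within a constant of the \emph{asymptotically} optimal multiple of $\sqrt T$. Theorem~\ref{thm:threshold} shows that their guarantee is of minimax order at every $T\ge d$.

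\textbf{Banach space geometry.} Our Lemma~\ref{lem:extract} is an extremal construction in the tradition of Pisier and of the Burkholder method \cite{Pis,FRS}. Building one convex function per scale and summing them is standard in renorming theory \cite{GLR,GR}. Figiel's space with no best modulus of convexity (see \cite{GLR}) is a qualitative precursor of our lower bound. Corollary~\ref{cor:type} is a martingale analogue of Tomczak-Jaegermann's theorem \cite{TJ} that $d$ vectors suffice to estimate the type $2$ constant in dimension $d$.

\textbf{Smoothing and scaling limits.} We use the potential-based view of FTRL and Gaussian smoothing as in \cite{ALST}, with a covariance given by a volumetric spanner \cite{HK,BMV}. Convergence of $M_T/\sqrt T$ is related to PDE limits of prediction games \cite{DK} and to Peng's central limit theorem, for which rates are known \cite{Kry,HL}. We borrow from Krylov \cite{Kry} the idea of mollifying the discrete value function, and our exponent $1/6$ is the same as his. The new feature is that the error is relative and depends on the game only through $d/T$.

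\subsection{Notation}

The dual norm is $\dnorm\cdot$ and $G$ is its unit ball. Lipschitz losses are those with sub-gradients in $G$. By linearisation it suffices to treat $\ell_t(x)=-\ip{g_t}{x}$ with $g_t\in G$; note the sign. With $z_t=g_1+\dots+g_t$ and $h(z)=\max_{x\in V}\ip zx$,
\[
R_T=h(z_T)-\sum_{t=1}^T\ip{g_t}{x_t}.
\]
Algorithms are deterministic, $R_T(\cA)$ is the worst-case regret of $\cA$, and $M_T=\inf_\cA R_T(\cA)$. We set $f(T)=M_T/\sqrt T$ and $\kappa=f(d)$. The letter $C$ and the symbols $O,\Theta,\asymp$ refer to universal constants.

\section{Preliminaries}\label{sec:prelim}

Padding with zero losses shows that $M_T$ is non-decreasing, and restarting shows that $M_{S+T}\le M_S+M_T$. If $(g_t)$ is a finitely-valued martingale difference sequence in $G$, then $\E\ip{g_t}{x_t}=0$ for every algorithm, so
\begin{equation}\label{eq:mart}
\E\,h(z_T)\le M_T .
\end{equation}
In particular $M_T>0$.

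\subsection{From an algorithm to a convex function}

Both our upper and our lower bounds start from the following lemma.

\begin{lemma}\label{lem:extract}
Let $\cA$ be any algorithm with $R_T(\cA)<\lambda T$. There is a convex $\phi:\R^d\to\R$, with $0\le\phi\le\lambda T$ on $V$, that has the following properties.
\begin{enumerate}
\item[(a)] For all $y,y'\in V$, $\ \phi(y)+\phi(y')-2\phi\big(\frac{y+y'}2\big)\ge\norm{y-y'}-2\lambda$.
\item[(b)] For every $x\in V$ and $\delta>0$ there are $t<T$ and $g_1,\dots,g_t\in G$ such that their sum $z_t$ and the next action $x_{t+1}$ of $\cA$ satisfy
\[
\norm{x_{t+1}-x}\le\lambda+\delta,\qquad \phi(y)\ge\phi(x)+\ip{z_t}{y-x}-\delta\quad\text{for all }y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a history $H=(g_1,\dots,g_t)$ with $0\le t\le T$, define the affine function
\[
A_H(x)=\sum_{j=1}^t\ip{g_j}{x-x_j}-\lambda t,
\]
where the $x_j$ are the actions of $\cA$. Let $\phi=\sup_HA_H$, which is finite and convex. The empty history gives $\phi\ge0$. Padding with zeros gives $A_H\le R_T(\cA)-\lambda t$ on $V$.

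Fix $x\in V$. We may assume $\delta<\lambda T-R_T(\cA)$. Choose $H$ with $A_H(x)\ge\phi(x)-\delta$. Then $A_H(x)\ge-\delta$, which forces $t<T$. Since $A_H$ has slope $z_t$ and $\phi\ge A_H$, the second inequality in (b) holds. Appending one more $g\in G$ to $H$ and maximising over $g$ gives
\[
\phi(y)\ge A_H(y)+\norm{y-x_{t+1}}-\lambda\qquad\text{for all }y.
\]
Taking $y=x$ completes (b). For (a), take $x=(y+y')/2$, add the last inequality at $y$ and at $y'$, use the triangle inequality, and let $\delta\to0$.
\end{proof}

\subsection{Potentials}

A \emph{potential} is a convex $\Phi:\R^d\to\R$ such that $\Phi-h$ is bounded. For example, the conjugate $\psi^*(z)=\sup_{x\in V}\{\ip zx-\psi(x)\}$ of a bounded $\psi:V\to\R$ is a potential. We write
\[
\Delta_g\Phi(z)=\tfrac12\big(\Phi(z+g)+\Phi(z-g)\big)-\Phi(z),\qquad
\omega(\Phi)=\sup_{z\in\R^d,\,g\in G}\Delta_g\Phi(z),\qquad
\Phi^{(r)}(z)=\frac{\Phi(rz)}r .
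\]
The next lemma collects routine facts (proof in Appendix~\ref{app:prelim}).

\begin{lemma}\label{lem:pot}
Let $\Phi$ be a potential, $g\in G$ and $r>0$.
\begin{enumerate}
\item[(a)] Every $x\in\partial\Phi(z)$ lies in $V$ and satisfies $\Phi(z+g)-\Phi(z)-\ip gx\le2\omega(\Phi)$.
\item[(b)] $\Delta_{rg}\Phi\le\lceil r\rceil^2\omega(\Phi)$ and $\omega(\Phi^{(r)})\le\max\{1,4r\}\,\omega(\Phi)$.
\item[(c)] If $\psi,\chi$ are bounded closed convex functions on $V$, then $\omega((\psi+\chi)^*)\le\omega(\psi^*)$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:scale}
For every $T$ there is a continuous convex $\phi_T:V\to[0,2M_T]$ with $\omega(\phi_T^*)\le2M_T/T$. Moreover, $f(S)\le12f(T)$ whenever $S\le T$.
\end{corollary}

\begin{proof}
Let $\phi_T$ be given by Lemma~\ref{lem:extract} with $\lambda=2M_T/T$. Let $y,y'$ attain $\phi_T^*(z+g)$ and $\phi_T^*(z-g)$, and let $x$ be their midpoint. Since $\ip g{y-y'}\le\norm{y-y'}$, part (a) of that lemma gives
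\[
\phi_T^*(z+g)+\phi_T^*(z-g)\le2\big(\ip zx-\phi_T(x)\big)+2\lambda\le2\phi_T^*(z)+2\lambda .
\]
For the second claim, let $\Phi=(\phi_T^*)^{(r)}$ with $r=\frac14\sqrt{T/S}$, so that $h-2M_T/r\le\Phi\le h$. By Lemma~\ref{lem:pot}, playing $x_t\in\partial\Phi(z_{t-1})$ gives $R_S\le2M_T/r+16SrM_T/T=12M_T\sqrt{S/T}$.
\end{proof}

\section{The low-dimensional regime of an arbitrary game}\label{sec:threshold}

By Corollary~\ref{cor:scale}, $M_T/\sqrt T$ is non-decreasing up to a constant. We now show that it stops growing at $T=d$.

\begin{theorem}\label{thm:threshold}
In every game in $\R^d$ the limit $\rho=\lim_{T\to\infty}M_T/\sqrt T$ exists, and for all $T\ge d$,
\[
\text{(i)}\quad \frac1{12}\sqrt{\frac Td}\,M_d\le M_T\le24\sqrt{\frac Td}\,M_d,
\qquad\qquad
\text{(ii)}\quad \Big|\frac{M_T}{\rho\sqrt T}-1\Big|\le C\Big(\frac dT\Big)^{1/6}.
\]
\end{theorem}

The threshold cannot be lowered to $o(d)$: on the $\ell_p$-ball with $p>2$, $M_T/(\rho\sqrt T)\asymp(T/d)^{1/2-1/p}$ for $T\le d$.

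The potential $\phi_d^*$ has small second differences at unit scale, but it may have kinks, and these make it useless for long horizons. We remove them by convolution. This needs a Gaussian that is spread out in every direction of $G$, yet is a sum of only $O(d)$ steps along vectors of $G$. The following known lemma provides one (see \cite{HK,BMV}); we include its proof.

\begin{lemma}\label{lem:spanner}
There are $b_1,\dots,b_{2d}\in G$ such that $\Sigma=\sum_ib_ib_i^\top$ satisfies $\Sigma\succeq gg^\top$ for all $g\in G$.
\end{lemma}

\begin{proof}
Choose the $b_i$ to maximise $\det\Sigma$, which is then positive. Let $\tau=g^\top\Sigma^{-1}g$ and $\tau_i=b_i^\top\Sigma^{-1}b_i$, so that $\sum_i\tau_i=d$. Replacing $b_i$ by $g$ multiplies the determinant by $(1+\tau)(1-\tau_i)+(g^\top\Sigma^{-1}b_i)^2$, which is therefore at most $1$. Summing over $i$ gives $(1+\tau)d\le2d$, so $\tau\le1$.
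\end{proof}

Let $\xi\sim\mathcal N(0,\Sigma)$ and $P_s\Phi(z)=\E\,\Phi(z+s\xi)$. We write $\partial_g$ for the derivative along $g$.

\begin{lemma}\label{lem:smooth}
Let $\Phi$ be a potential with $\omega(\Phi)\le\lambda$, and let $s\ge1$. Then $P_s\Phi$ is a smooth potential, and for all $g\in G$,
\[
\Phi\le P_s\Phi\le\Phi+8ds^2\lambda,\qquad \partial_g^2P_s\Phi\le8\lambda,\qquad|\partial_g^3P_s\Phi|\le8\lambda/s .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Phi\le P_s\Phi$. Write $\xi=\sum_i\gamma_ib_i$ with independent standard Gaussians $\gamma_i$, and add the $2d$ terms one at a time. By symmetry and Lemma~\ref{lem:pot}(b), each raises the expectation by at most $\lambda\E(1+s|\gamma_i|)^2\le4s^2\lambda$.

By Lemma~\ref{lem:spanner}, $\xi$ has the law of $\xi'+\gamma g$, where $\xi'\sim\mathcal N(0,\Sigma-gg^\top)$ and $\gamma\sim\mathcal N(0,1)$ are independent. Put $F(r)=\Phi(z+s\xi'+rg)$ and let $q_s$ be the $\mathcal N(0,s^2)$ density. Then $P_s\Phi(z+rg)=\E_{\xi'}(F*q_s)(r)$, so it suffices to bound the derivatives of $F*q_s$.

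As $F$ is convex, $\mu=F''$ is a non-negative measure, and for every $c\in\R$,
\[
\int(1-|r-c|)_+\,\mu(dr)=F(c+1)+F(c-1)-2F(c)\le2\lambda .
\]
So $\mu$ gives mass at most $4\lambda$ to each interval of length $1$. Hence any smooth kernel $q$ satisfies
\[
|q*\mu|\le4\lambda\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|q|\le4\lambda\big(\norm q_{L^1}+\norm{q'}_{L^1}\big).
\]
Apply this to $q_s$ and $q_s'$, using $\norm{q_s}_{L^1}=1$, $\norm{q_s'}_{L^1}\le1/s$ and $\norm{q_s''}_{L^1}\le1/s^2$.
\end{proof}

\begin{proposition}\label{prop:Psi}
For every $\lambda>0$ there is a smooth potential $\Psi_\lambda$ with $h\le\Psi_\lambda\le h+144\kappa^2/\lambda$ and
\begin{equation}\label{eq:Psi}
\Psi_\lambda(z+g)\le\Psi_\lambda(z)+\ip g{\nabla\Psi_\lambda(z)}+\lambda\dnorm g^2\qquad\text{for all }z,g\in\R^d .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi=P_1\phi_d^*+2M_d$. Corollary~\ref{cor:scale} and Lemma~\ref{lem:smooth} give $h\le\Psi\le h+18M_d$ and $\partial_g^2\Psi\le16(M_d/d)\dnorm g^2$. Take $\Psi_\lambda=\Psi^{(r)}$ with $r=\lambda d/(8M_d)$.
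\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
The lower bound is Corollary~\ref{cor:scale}. Playing $x_t=\nabla\Psi_\lambda(z_{t-1})$ gives $R_T\le144\kappa^2/\lambda+\lambda T$, which equals $24\kappa\sqrt T$ for $\lambda=12\kappa/\sqrt T$.
\end{proof}

Part (ii) applies the same smoothing to a time-dependent value function. Its proof, and those of the next two corollaries, are in Appendix~\ref{app:threshold}.

\begin{corollary}\label{cor:type}
Let $\dnorm\cdot$ be any norm on $\R^d$ and let $\sigma_t$ be independent uniform signs. Suppose that $\E\dnorm{\sum_{t\le d}\sigma_tg_t}\le A\sqrt d$ whenever each $g_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$ with $\dnorm{g_t}\le1$. Then every martingale difference sequence $(g_t)_{t\le T}$, of any length, satisfies
\[
\E\Big\lVert\sum_tg_t\Big\rVert_\star\le48A\Big(\sum_t\E\dnorm{g_t}^2\Big)^{1/2}.
\]
\end{corollary}

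\begin{corollary}\label{cor:curves}
For every game in $\R^d$ there are $\alpha_1\ge\dots\ge\alpha_d\ge0$ such that
\[
M_T\asymp\Big(T\sum_{i\le\min\{T,d\}}\alpha_i^2\Big)^{1/2}\qquad\text{for all }T\ge1 .
\]
Conversely, every such non-zero sequence arises from a game in $\R^d$.
\end{corollary}

\section{Anytime guarantees with few regularisers}\label{sec:upper}

\begin{definition}\label{def:ftrl}
A \emph{regulariser} is any function $V\to\R\cup\{+\infty\}$ that is not identically $+\infty$. An algorithm is \emph{FTRL with regularisers $\psi_1,\dots,\psi_m$} if in every round it plays
\[
x_t\in\argmin_{x\in V}\Big\{\frac{\psi_{i_t}(x)}{\eta_t}-\ip{z_{t-1}}x\Big\}
\]
for some $i_t\in\{1,\dots,m\}$ and $\eta_t>0$. The index, the step-size and the tie-breaking may be arbitrary functions of the horizon and the past losses. The \emph{price of $m$ regularisers} is
\[
\Pi(d,m)=\sup_{\text{games}}\ \inf_{\psi_1,\dots,\psi_m}\ \sup_{T\ge1}\ \inf_{\cA}\ \frac{R_T(\cA)}{M_T},
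\]
where games have dimension at most $d$ and $\cA$ ranges over FTRL with $\psi_1,\dots,\psi_m$.
\end{definition}

The definition is generous in order to make the lower bound strong. The upper bound needs none of this freedom.

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and $B\ge2$ be integers with $B^{mB}\ge d$. Every game in $\R^d$ has $m$ bounded closed convex regularisers and a fixed decreasing sequence $(\eta_t)$ with the following property. FTRL that uses the regularisers in turn, switching at fixed rounds, has
\[
R_T\le C\sqrt B\,M_T\qquad\text{for all $T$ simultaneously.}
\]
\end{theorem}

Each regulariser is a sum of $B$ of the normalised functions $\phi_S/(2M_S)$, with $S$ running through consecutive powers of $B$, plus one strongly convex term. By Proposition~\ref{prop:Psi}, this last term handles all rounds after the $d$-th, which is why finitely many scales suffice. The proof is in Appendix~\ref{app:upper}.

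\begin{remark}\label{rem:lp}
On an $\ell_p$-ball with $p>2$, two summands are enough. Let
\[
\psi(x)=\tfrac1p\norm x_p^p+\tfrac12d^{2/p-1}\norm x_2^2,\qquad 1/\eta_t=\sqrt t\,\min\{t,d\}^{1/2-1/p}.
\]
Then $0\le\psi\le1$ on the ball. In \cite[Theorem~2.3]{JMPR}, use the uniform convexity of the first summand for $t\le d$ and the strong convexity of the second for $t>d$. Round $t$ contributes at most $2/(t\eta_t)$, so $R_T\le5/\eta_T\asymp M_T$ for all $T$. This separable regulariser does not contradict \cite[Theorem~4.6]{JMPR}, because its coefficients depend on $d$.
\end{remark}

\section{Necessity of many regularisers}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $B\ge2$ be integers. There is a norm in dimension at most $2B^{2048mB}$ such that the game on its unit ball has the following property. For any $m$ regularisers there is a horizon $T$ at which every FTRL algorithm $\cA$ with these regularisers has
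\[
R_T(\cA)\ge\frac{\sqrt B}{96}\,M_T .
\]
\end{theorem}

\subsection{A product of $\ell_p$-balls}

Let $K=64mB$. For $k=1,\dots,K$ define
\[
\frac1{p_k}=\frac14+\frac k{16K},\qquad n_k=B^{16(K+k)},\qquad T_k=Bn_k,\qquad a_k=n_k^{-1/p_k}.
\]
Note that $3<p_k<4$ and $a_k\le a:=B^{-4K}$. Split a vector into blocks $x^{(k)}\in\R^{n_k}$, and let $V$ be the unit ball of
\[
\norm x=\max_{k\le K}\norm{x^{(k)}}_{p_k}.
\]
The dimension is $\sum_kn_k\le2B^{32K}=2B^{2048mB}$. The parameters are chosen so that block $k$ dominates the regret at horizon $T_k$. The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:value}
For every $k$, $\ M_{T_k}\le12\,a_kT_k/\sqrt B$.
\end{lemma}

Given one sign $\sigma_i$ for each coordinate, let $v_k$ be the vector with entries $a_k\sigma_i$ on block $k$ and zero elsewhere. For $u\in\R^K$ put $x(u)=\sum_ku_kv_k$, so that $\norm{x(u)}=\norm u_\infty$. We consider $u$ in the grid
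\[
U=\Big\{\frac14+\frac j{4Q}:\ j=1,\dots,Q\Big\}^K\subset\Big[\frac14,\frac12\Big]^K,\qquad Q=4mK^2 .
\]

\begin{lemma}\label{lem:share}
Let $\cA_1,\dots,\cA_K$ be arbitrary algorithms with $R_{T_k}(\cA_k)<a_kT_k/8$. The signs can be chosen so that the following holds for at least three quarters of the points $u\in U$. For each $k$ there is a history of length less than $T_k$ such that the next action $y^k(u)$ of $\cA_k$, and a positive multiple $z^k(u)$ of the sum of the history, satisfy
\[
\norm{y^k(u)-x(u)}\le a,\qquad\dnorm{z^k(u)}\le1,\qquad\ip{z^k(u)}{v_k}\ge\frac1{16B}.
\]
\end{lemma}

\subsection{Failure of adaptive step-sizes}

Call $y$ a \emph{$\psi$-response to $z$} if it minimises $\psi/\eta-\ip z\cdot$ over $V$ for some $\eta>0$. This notion is unchanged when $z$ is multiplied by a positive number. The only property of FTRL that we need is a form of the weak axiom of revealed preference \cite{Sam}.

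\begin{lemma}\label{lem:warp}
Let $y$ and $y'$ be $\psi$-responses to $z$ and $z'$. Then $\ip z{y'-y}$ and $\ip{z'}{y-y'}$ are not both positive.
\end{lemma}

\begin{proof}
Both $\psi(y)$ and $\psi(y')$ are finite. If the first quantity is positive, optimality of $y$ gives $\psi(y')>\psi(y)$. If the second is positive, optimality of $y'$ gives $\psi(y)>\psi(y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\psi_1,\dots,\psi_m$ and suppose that the conclusion fails at each of $T_1,\dots,T_K$. By Lemma~\ref{lem:value}, there are FTRL algorithms $\cA_k$ with these regularisers and $R_{T_k}(\cA_k)<a_kT_k/8$. Apply Lemma~\ref{lem:share}, and call $u\in U$ \emph{good} if its conclusion holds at $u$.

\emph{Labelling the good points.} Fix a good $u$. Each $y^k(u)$ is a response to $z^k(u)$ for one of the $m$ regularisers. So a single $\psi_i$ serves all $k$ in some set $J$ of size $64B$. Since $\norm{\sum_j\pm v_j}=1$, we have $\sum_j|\ip{z^k(u)}{v_j}|\le1$. Hence, for each $k$, at most $32B$ indices $j$ satisfy $\ip{z^k(u)}{v_j}\ge1/(32B)$, and $k$ itself is one of them. As $|J|(32B-1)<\binom{|J|}2$, there are $j<k$ in $J$ for which both $\ip{z^k(u)}{v_j}$ and $\ip{z^j(u)}{v_k}$ are below $1/(32B)$. For this pair,
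\begin{equation}\label{eq:label}
\ip{z^k(u)}{v_k-v_j}>\frac1{32B},\qquad\ip{z^j(u)}{v_j-v_k}>\frac1{32B}.
\end{equation}
Give $u$ one such label $(i,j,k)$.

\emph{One point per line.} Suppose that two good points $u$ and $u'=u+r(e_k-e_j)$, with $r>0$, both have label $(i,j,k)$. Then $r\ge1/(4Q)$ and $x(u')-x(u)=r(v_k-v_j)$. Let $y=y^k(u)$ and $y'=y^j(u')$. By \eqref{eq:label} at $u$ and at $u'$, both $\ip{z^k(u)}{y'-y}$ and $\ip{z^j(u')}{y-y'}$ are at least
\[
\frac r{32B}-2a\ \ge\ \frac1{8K^3}-2B^{-4K}\ >\ 0 .
\]
This contradicts Lemma~\ref{lem:warp} for $\psi_i$.

\emph{Counting.} Fewer than $2Q^{K-1}$ lines parallel to $e_k-e_j$ meet $U$, and each contains at most one point labelled $(i,j,k)$. There are at most $mK^2/2$ labels. So there are at most $mK^2Q^{K-1}=|U|/4$ good points, contradicting Lemma~\ref{lem:share}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:warp} remains true if $\psi/\eta$ is replaced by any non-decreasing real function of a finite-valued $\psi$, chosen afresh in each round. It also holds for following the leader on an adaptively chosen member of a nested family of subsets of $V$. Theorem~\ref{thm:lower} therefore covers these methods too.
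\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $d,m\ge1$,
\[
\Pi(d,m)\asymp\sqrt{\frac{\Lambda}{\log\Lambda}},\qquad\text{where }\Lambda=e+\frac{\log d}m .
\]
In particular, $\Pi(d,1)\asymp\sqrt{\log d/\log\log d}$ for $d\ge3$, and $\Pi(d,m)$ stays bounded as $d\to\infty$ if and only if $m=\Omega(\log d)$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with the least integer $B\ge2$ such that $mB\log B\ge\log d$. For the lower bound, apply Theorem~\ref{thm:lower} with the largest integer $B\ge2$ such that $2049\,mB\log B\le\log d$. Both integers are of order $\Lambda/\log\Lambda$. If the second does not exist, then $\Lambda=O(1)$ and the trivial bound $\Pi(d,m)\ge1$ suffices.
\end{proof}

\subsection{Proof intuitions}

Suppose that $\psi$ is differentiable. FTRL plays an interior point $x$ only when $z_t$ is a positive multiple of $\nabla\psi(x)$. The step-size controls the length of $z_t$ at that moment, but not its direction. Lemma~\ref{lem:share} says that a good algorithm for horizon $T_k$ must, on some history, play close to a typical $x$ while block $k$ carries an $\Omega(1/B)$ share of $\dnorm{z_t}$. The shares of the blocks in $\nabla\psi(x)$ sum to one. So one regulariser can serve only $O(B)$ of the $K$ horizons. The counting argument replaces differentiability and absorbs the fact that the actions are only close to $x$.

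\section{Conclusion}

The split at $T=d$ observed on $\ell_p$-balls reflects a general law. Before round $d$, the minimax regret can follow any of the curves in Corollary~\ref{cor:curves}, and afterwards it grows as $\sqrt T$. In the worst case, FTRL needs $\Theta(\log d)$ regularisers to follow this curve within a constant, and with one regulariser it loses $\Theta(\sqrt{\log d/\log\log d})$. Adaptive step-sizes change neither conclusion.

Some questions remain. We do not claim that the exponent $1/6$ is optimal, and we give no efficient way to compute the regularisers of Theorem~\ref{thm:upper}. Our lower bound concerns FTRL, equivalently dual averaging. It does not cover greedy mirror descent, or sums of several regularisers with separately adapted weights.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
(a) For all $w$ we have $\ip wx\le\Phi(z+w)-\Phi(z)\le h(w)+2\sup|\Phi-h|$. Scaling $w$ gives $\ip wx\le h(w)$, so $x\in V$. The inequality follows from $\Phi(z-g)\ge\Phi(z)-\ip gx$.

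(b) Let $n=\lceil r\rceil$ and $g'=rg/n\in G$. Then
\[
\Delta_{ng'}\Phi(z)=\sum_{|j|<n}(n-|j|)\,\Delta_{g'}\Phi(z+jg')\le n^2\omega(\Phi).
\]
Next, $\Delta_g\Phi^{(r)}(z)=\Delta_{rg}\Phi(rz)/r$. For $r\ge1$ use $\lceil r\rceil^2\le4r^2$. For $r\le1$, convexity gives $\Delta_{rg}\Phi\le r\Delta_g\Phi$.

(c) By \cite[Theorem~16.4]{Roc}, $F=(\psi+\chi)^*$ satisfies $F(z)=\min_w\{\psi^*(z-w)+\chi^*(w)\}$. Take $w$ optimal for $z$, and use the same $w$ at $z\pm g$. This gives $\Delta_gF(z)\le\Delta_g\psi^*(z-w)$.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}\label{app:threshold}

\subsection{Proof of Theorem~\ref{thm:threshold}(ii)}

Fix $T\ge d$ and set
\[
s=\lceil(T/d)^{1/3}\rceil,\qquad\lambda=\kappa\sqrt{s/T},\qquad\cE=\kappa\sqrt{T/s}.
\]
Since $s\le2(T/d)^{1/3}$, we have
\begin{equation}\label{eq:errors}
\kappa^2/\lambda=\lambda T/s=\cE,\qquad\lambda s\le\lambda ds^2\le8\cE,\qquad\lambda\sqrt T\le2\cE .
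\end{equation}
Define $F_0=\Psi_\lambda$ and
\[
F_{n+1}(z)=\max_{g\in G}\tfrac12\big(F_n(z+g)+F_n(z-g)\big).
\]
This recursion preserves convexity and pointwise order, and commutes with adding constants. By \eqref{eq:Psi}, $F_0\le F_1\le F_0+\lambda$. By induction each $F_n$ is a potential and
\begin{equation}\label{eq:Fn}
0\le\Delta_gF_n\le F_{n+1}-F_n\le\lambda\qquad(g\in G).
\end{equation}
We compare $F_T(0)$ with the minimax regret at longer horizons, in both directions.

\paragraph{Step 1: $\sqrt T f(T')\le F_T(0)+76\cE$ for every $T'\ge T$.}
Let $W_n=\frac1s\sum_{j=0}^{s-1}P_sF_{n+j}$ and $D_n=W_{n+1}-W_n=\frac1sP_s(F_{n+s}-F_n)$. By \eqref{eq:Fn} and Lemma~\ref{lem:smooth}, for all $g\in G$,
\[
\Delta_gW_n\le D_n,\qquad|D_{n+1}-D_n|\le\lambda/s,\qquad|\partial_g^3W_n|\le8\lambda/s .
\]
Define $W_\tau$ for real $\tau\ge0$ by linear interpolation, and let $\varepsilon=\sqrt{T/T'}\le1$. For $\tau\in[n,n+1]$ we have $\Delta_gW_\tau\le\max\{D_n,D_{n+1}\}$ and $W_{\tau+\varepsilon^2}-W_\tau\ge\varepsilon^2\min\{D_n,D_{n+1}\}$. Therefore
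\[
\varepsilon^2\Delta_gW_\tau\le W_{\tau+\varepsilon^2}-W_\tau+\varepsilon^2\lambda/s .
\]
Taylor's formula gives $\frac12\partial_g^2W_\tau\le\Delta_gW_\tau+\frac{4\lambda}{3s}$. A second use of it gives
\begin{align*}
W_\tau(z+\varepsilon g)-\varepsilon\ip g{\nabla W_\tau(z)}
&\le W_\tau(z)+\frac{\varepsilon^2}2\partial_g^2W_\tau(z)+\frac{4\varepsilon^3\lambda}{3s}\\
&\le W_{\tau+\varepsilon^2}(z)+\frac{4\varepsilon^2\lambda}s .
\end{align*}
In round $t\le T'$ play $x_t=\nabla W_{T-t\varepsilon^2}(\varepsilon z_{t-1})$, which lies in $V$ by Lemma~\ref{lem:pot}(a). Summing the last inequality over the rounds and using $W_0\ge h$, we obtain
\[
\varepsilon R_{T'}\le W_T(0)+4\lambda T/s\le F_T(0)+\lambda s+8\lambda ds^2+4\lambda T/s .
\]
Since $\varepsilon M_{T'}=\sqrt Tf(T')$, the claim follows from \eqref{eq:errors}.

\paragraph{Step 2: $F_T(0)\le\sqrt Tf(n^2T)+146\cE$ for every integer $n\ge1$.}
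Unrolling the recursion gives $F_T(0)=\E\Psi_\lambda(\sum_{t\le T}\sigma_tg_t)$, where the $\sigma_t$ are independent uniform signs and each $g_t\in G$ is a function of the earlier signs.

We simulate step $t$ by small steps. Run a simple random walk on $\mathbb Z$ from $0$ until it hits $\pm n$, move by $g_t/n$ times its increments, and let $\sigma_t$ be its exit sign. The $T$ durations are independent, with mean $n^2$ and variance $\frac23n^2(n^2-1)$. Their sum $N$ therefore satisfies $\E(N-n^2T)_+\le n^2\sqrt T$.

Let $(Z_j)$ be the resulting bounded martingale, stopped at time $N$. By \eqref{eq:Psi}, the process $\Psi_\lambda(Z_j)-\lambda\min\{j,N\}/n^2$ is a supermartingale. Hence
\[
F_T(0)=\E\Psi_\lambda(Z_N)\le\E\Psi_\lambda(Z_{n^2T})+\lambda\sqrt T\le\E\,h(Z_{n^2T})+146\cE .
\]
The increments of $(nZ_j)$ lie in $G$. So \eqref{eq:mart} gives $\E\,h(Z_{n^2T})\le M_{n^2T}/n=\sqrt Tf(n^2T)$.

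\paragraph{Step 3: conclusion.}
Together, the two steps give
\[
f(T')\le f(n^2T)+222\,\kappa\,(d/T)^{1/6}\qquad\text{for all }T'\ge T\ge d,\ n\ge1 .
\]
Take $n=1$, and let first $T'$ and then $T$ tend to infinity. This gives $\limsup f\le\liminf f$, so $\rho$ exists, and $\rho\le f(T)+222\kappa(d/T)^{1/6}$. Taking $T'=T$ and $n\to\infty$ gives $f(T)\le\rho+222\kappa(d/T)^{1/6}$. Finally, $\kappa\le12\rho$ by Corollary~\ref{cor:scale}. \qed

\subsection{Proof of Corollary~\ref{cor:type}}

Let $V$ be the unit ball of $\norm\cdot$, so that $h=\dnorm\cdot$. The minimax regret is at most twice the sequential Rademacher complexity \cite[Section~4]{SST}. That is, $M_d\le2\sup\E\dnorm{\sum_{t\le d}\sigma_tg_t}$, with the supremum over the sequences in the hypothesis. So $\kappa\le2A$. For any square-integrable martingale difference sequence, Proposition~\ref{prop:Psi} gives
\[
\E\dnorm{z_T}\le\E\Psi_\lambda(z_T)\le144\kappa^2/\lambda+\lambda\sum_t\E\dnorm{g_t}^2 .
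\]
Minimise over $\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:curves}}

For $S\le T$ we have $f(S)^2\le144f(T)^2$ by Corollary~\ref{cor:scale}. We also have $f(T)^2\le4(T/S)f(S)^2$, because $M_T\le\lceil T/S\rceil M_S$. The function $H(\tau)=\min_{S\le d}f(S)^2(1+\tau/S)$ is positive, increasing and concave on $[0,\infty)$. By these two inequalities,
\[
f(T)^2/144\le H(T)\le2f(T)^2\qquad(T=1,\dots,d).
\]
Take $\alpha_1^2=H(1)$ and $\alpha_i^2=H(i)-H(i-1)$ for $i\ge2$. This proves the formula for $T\le d$, and Theorem~\ref{thm:threshold}(i) extends it to $T>d$.

For the converse, take $V=\prod_i[-\alpha_i,\alpha_i]$ and the $\ell_\infty$ norm. Let $n=\min\{T,d\}$ and $A=\sum_{i\le n}\alpha_i^2$. Online gradient descent on the first $n$ coordinates has regret at most $\sqrt{TA}$. If $T<d$, playing zero on the other coordinates adds at most $T\alpha_T\le\sqrt{TA}$. In the other direction, use $T_i=\lceil T\alpha_i^2/A\rceil$ rounds of random signs on each coordinate $i\le n$, which takes at most $2T$ rounds. By \eqref{eq:mart} and Khintchine's inequality,
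\[
2M_T\ge M_{2T}\ge\sum_{i\le n}\alpha_i\sqrt{T_i/2}\ge\sqrt{TA/2}. \tag*{\qed}
\]

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\chi_S=\phi_S/(2M_S)$, which takes values in $[0,1]$. For $\beta>0$ we have $(\beta\chi_S)^*=(\phi_S^*)^{(r)}$ with $r=2M_S/\beta$. By Lemma~\ref{lem:pot}(b) and Corollary~\ref{cor:scale},
\begin{equation}\label{eq:chiS}
\omega\big((\beta\chi_S)^*\big)\le\max\Big\{\frac{2f(S)}{\sqrt S},\ \frac{16f(S)^2}\beta\Big\}.
\end{equation}
The Fenchel conjugate of $\Psi_1$ is closed and convex, equals $+\infty$ outside $V$, and takes values in $[-144\kappa^2,0]$ on $V$. Dividing it by $144\kappa^2$ and adding $1$ gives a function $\chi_\infty:V\to[0,1]$. We have $(\beta\chi_\infty)^*=\Psi_1^{(r)}-\beta$ with $r=144\kappa^2/\beta$, so by \eqref{eq:Psi},
\begin{equation}\label{eq:chiinf}
\omega\big((\beta\chi_\infty)^*\big)\le144\kappa^2/\beta .
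\end{equation}

\emph{The algorithm.} Let $\bar M_t=\sqrt t\max_{S\le t}f(S)$. Then $\bar M_t/\sqrt t$ is non-decreasing, and $\bar M_t\le12M_t$ by Corollary~\ref{cor:scale}. Define
\[
\psi_i=\chi_\infty+\sum_{k=(i-1)B}^{iB-1}\chi_{B^k}\quad(i=1,\dots,m),\qquad\eta_t=\frac{\sqrt B}{\bar M_t}.
\]
Use $i_t=i$ for $B^{(i-1)B}\le t<B^{iB}$, and $i_t=m$ for $t\ge B^{mB}$. Put $\Phi_t=(\psi_{i_t}/\eta_t)^*$, so that $x_t\in\partial\Phi_t(z_{t-1})$. Since $0\le\psi_i\le B+1\le2B$,
\begin{equation}\label{eq:range}
h-2\sqrt B\,\bar M_t\le\Phi_t\le h .
\end{equation}

\emph{Stability.} If $t<B^{mB}$, then $\psi_{i_t}$ has a summand $\chi_S$ with $t/B<S\le t$, and $f(S)\le\bar M_t/\sqrt t$. If $t\ge B^{mB}$, then $t\ge d$ and $\kappa\le\bar M_t/\sqrt t$. Apply Lemma~\ref{lem:pot}(c) with $\beta=1/\eta_t$, using \eqref{eq:chiS} in the first case and \eqref{eq:chiinf} in the second. In both cases $\omega(\Phi_t)\le144\sqrt B\,\bar M_t/t$.

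\emph{Regret.} Summing the inequality of Lemma~\ref{lem:pot}(a) and using $\Phi_1(0)\le0$,
\[
R_T\le\big(h-\Phi_T\big)(z_T)+\sum_{t<T}\big(\Phi_{t+1}-\Phi_t\big)(z_t)+2\sum_{t\le T}\omega(\Phi_t).
\]
The first term is at most $2\sqrt B\bar M_T$ by \eqref{eq:range}. Since $\bar M_t\le\bar M_T\sqrt{t/T}$, the last is at most $576\sqrt B\bar M_T$. In the middle sum, the terms with $i_{t+1}=i_t$ are non-positive, because $\eta_t$ decreases and $\psi_i\ge0$. Each remaining term has $t+1=B^{iB}\le T$ for some $i$, and is at most $2\sqrt B\bar M_T\sqrt{B^{iB}/T}$ by \eqref{eq:range}. As $B^B\ge4$, these terms sum to at most $4\sqrt B\bar M_T$. Altogether $R_T\le582\sqrt B\bar M_T\le7000\sqrt B\,M_T$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:value}}

On the unit ball of $\ell_p^n$ with $p>2$ and losses that are $1$-Lipschitz in $\ell_p$, the minimax regret is at most $3\sqrt T\min\{T,n\}^{1/2-1/p}$ \cite[Sections~2.2 and~2.3]{JMPR}. Let $\theta_j=\frac12-\frac1{p_j}=\frac{4K-j}{16K}$. Running a separate algorithm on each block gives
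\[
M_{T_k}\le3\sqrt{T_k}\Big(\sum_{j\le k}n_j^{\theta_j}+\sum_{j>k}T_k^{\theta_j}\Big).
\]
We have $\log_Bn_j^{\theta_j}=(4K-j)(K+j)/K$. This increases by $(3K-2j-1)/K\ge1$ when $j<K$ is replaced by $j+1$. So the first sum is at most $2n_k^{\theta_k}$. For $j>k$,
\[
\log_B\big(T_k^{\theta_j}/n_k^{\theta_k}\big)=\theta_j-(j-k)\frac{K+k}K\le\frac14-(j-k).
\]
So the second sum is at most $n_k^{\theta_k}B^{1/4}/(B-1)\le2n_k^{\theta_k}$. Finally, $\sqrt{T_k}\,n_k^{\theta_k}=a_k\sqrt{T_kn_k}=a_kT_k/\sqrt B$. \qed

\subsection{Proof of Lemma~\ref{lem:share}}

Let $N_k=a_kT_k=Ba_kn_k$. Let $\varphi_k$ be the function given by Lemma~\ref{lem:extract} for $\cA_k$, with horizon $T_k$ and $\lambda=a_k/8$. Then $0\le\varphi_k\le N_k/8$ on $V$.

\paragraph{Slopes.} Let $\norm x\le\frac12$, and suppose that $\varphi_k(y)\ge\varphi_k(x)+\ip\zeta{y-x}-a_k/8$ for all $y$. Every $y$ with $\norm{y-x}\le\frac12$ lies in $V$. Maximising over these points gives
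\begin{equation}\label{eq:slope}
\dnorm\zeta\le N_k/4+a_k/4\le N_k .
\end{equation}

\paragraph{The increase due to block $k$.} Draw the signs independently and uniformly. Fix $u\in U$ and $k$, and condition on the signs outside block $k$. Let $x=x(u)$ and
\[
Y=\varphi_k(x)-\varphi_k(x-u_kv_k).
\]
The second term does not depend on the signs in block $k$. Pass from $x-u_kv_k$ to $x$ by adding the entries $\pm u_ka_k$ one at a time. All intermediate points lie in $V$. By Lemma~\ref{lem:extract}(a), each entry raises the expectation of $\varphi_k$ by at least $u_ka_k-a_k/8\ge a_k/8$. Thus
\[
\E Y\ge n_ka_k/8=N_k/(8B).
\]
Let $Y^i$ be the value of $Y$ after flipping the $i$-th sign of block $k$, and take $\zeta\in\partial\varphi_k(x)$. Convexity gives $Y-Y^i\le2u_ka_k|\zeta^{(k)}_i|\le a|\zeta^{(k)}_i|$. The dual exponent of $p_k$ is below $2$, so $\norm{\zeta^{(k)}}_2\le\dnorm\zeta\le N_k$ by \eqref{eq:slope}. The Efron--Stein inequality \cite[Chapter~3]{BLM} now gives
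\[
\operatorname{Var}Y\le\tfrac12\sum_i\E(Y-Y^i)_+^2\le a^2N_k^2 .
\]
By Chebyshev's inequality, $Y<N_k/(16B)$ has probability at most $256B^2a^2$. Since $K\ge128$, we have $256KB^2a^2=256KB^{2-8K}\le\frac14$. Take a union bound over $k$ and average over $u$. This gives a choice of signs for which at least three quarters of the points $u\in U$ satisfy
\begin{equation}\label{eq:good}
\varphi_k(x(u))-\varphi_k(x(u)-u_kv_k)\ge\frac{N_k}{16B}\qquad\text{for all }k .
\end{equation}

\paragraph{The histories.} Fix these signs, such a point $u$, and $k$. Apply Lemma~\ref{lem:extract}(b) to $\cA_k$ at $x(u)$, with $\delta=a_k/8\le N_k/(32B)$. For the resulting history, set $y^k(u)=x_{t+1}$ and $z^k(u)=z_t/N_k$. Then $\norm{y^k(u)-x(u)}\le a_k/4\le a$, and $\dnorm{z^k(u)}\le1$ by \eqref{eq:slope}. Taking $y=x(u)-u_kv_k$ in Lemma~\ref{lem:extract}(b) and using \eqref{eq:good},
\[
u_k\ip{z_t}{v_k}\ge\frac{N_k}{16B}-\delta\ge\frac{N_k}{32B}.
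\]
Since $u_k\le\frac12$, this gives $\ip{z^k(u)}{v_k}\ge1/(16B)$. \qed

\end{document}
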